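# Self-Normalized Alpha-Divergence Variational Inference Can Cycle on Strongly Log-Concave Targets with Batch Sizes Exponential in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-based version of monotonic alpha-divergence minimization matches moments using self-normalized importance weights. This algorithm is known to be biased. We show that it may have no limit at all, even for the full-covariance Gaussian family and a smooth, strongly log-concave target. For every $\alpha\in[0,1)$ and every batch size $K\ge2$, we construct such a target, in sufficiently high dimension and with condition number $\mathcal O(\log K)$, on which the variational mean can wind forever around a large loop. This happens with positive probability for every initialization and every Robbins-Monro gain sequence in $(0,1)$. It happens with probability close to one from an open set of initializations when the gains are small. A convergence guarantee for constant batch sizes that holds in all dimensions therefore requires a batch size at least exponential in the condition number. For $\alpha>0$, the exact algorithm converges geometrically on the same targets.

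## 1 Introduction

Variational Inference approximates a target density by optimizing a divergence over a tractable family. For the alpha-divergence and an exponential family, Daudel, Douc and Roueff [7] give a moment-matching update that never increases the objective. The required moments are intractable, and their natural estimator uses self-normalized importance weights.

Bertholom, Douc and Roueff [2] give conditions under which the exact update converges geometrically. They observe that self-normalization displaces its possible limits, and they prove almost sure convergence for an unbiased alternative. In their experiments, however, the self-normalized algorithm is the fastest and needs the least tuning, and its bias costs little accuracy. This suggests that their convergence theorem might extend to it with a shifted limit, at least for Gaussian approximations of strongly log-concave targets and for large batches.

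We show that this extension fails, even for batches exponentially large in the condition number. After recalling the algorithms (Section 2), we state the result and check that our targets satisfy the covariance condition of [2] (Section 3). Section 4 describes the construction. Self-normalization adds a rotation to the update of the mean, and the delay with which the covariance adapts turns this rotation into an attracting loop. Proofs are given in Appendix B.

**Related work.** Guilmeau, Chouzenoux and Elvira [8] analyze the same update as a Bregman gradient method, and obtain stationarity guarantees with iteration-dependent sample sizes. The case $\alpha=0$ is a natural-gradient form of the wake phase of Reweighted Wake-Sleep [3], which has been observed to produce overly concentrated approximations [10, 11]. Chatterjee and Diaconis [4] determine the sample size needed for one importance sampling estimate to be accurate. An inaccurate estimate can still drive a convergent algorithm, so their bound does not settle our question.

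When the weights degenerate, the update approaches a rank-based method [13]. Such methods follow the gradient of an objective that changes with time, although truncation selection with infinitely many samples improves a quantile monotonically [1]. Our rotation is a relative of the non-transitivity of comparisons between random variables [15]. The proofs borrow the convexification of a function by relabeling its level sets [9], the Gumbel-max representation [16], and the asymptotic independence of Gaussian chaoses [12]. We prove the versions of the first and last that we need.

## 2 Self-normalized alpha-divergence minimization with Gaussian families

**Variational family.** Let $\mathcal Q$ be the family of all non-degenerate Gaussian densities on $\mathbb R^d$. It is a regular minimal exponential family with sufficient statistic $S(y)=(y,yy^\top)$. We write $\eta$ for the natural parameter, $\mu=\mathbb E_{q_\eta}[S]$ for the mean parameter, and $F$ for the open convex set of mean parameters. For $\alpha\in(0,1)$, minimizing the alpha-divergence to a target $p$ amounts to maximizing $\ell_\alpha(\eta)=\int q_\eta^\alpha p^{1-\alpha}$.

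**Targets.** We consider densities $p\propto e^{-V}$, where $V$ is of class $\mathcal C^\infty$ and $\lambda\,\mathrm{Id}\preceq\nabla^2V\preceq\kappa\lambda\,\mathrm{Id}$ for some $\lambda>0$. We call such a target *strongly log-concave with condition number at most $\kappa$*.

**Algorithms.** Let $\check\varphi^\alpha_\eta$ be the density proportional to $q_\eta^\alpha p^{1-\alpha}$. The exact algorithm is

$$\mu_{t+1}=\mu_t+\gamma_t\big(\mathbb E_{\check\varphi^\alpha_{\eta_t}}[S]-\mu_t\big).\tag{1}$$

Its self-normalized version, which is recursion (9) in [2], draws independent samples $y_1,\dots,y_K\sim q_{\eta_t}$ and sets

$$\mu_{t+1}=\mu_t+\gamma_t\sum_{i=1}^K\bar w_i\big(S(y_i)-\mu_t\big),\qquad \bar w_i=\frac{w_i}{\sum_jw_j},\qquad w_i=\Big(\frac{p(y_i)}{q_{\eta_t}(y_i)}\Big)^{1-\alpha}.\tag{2}$$

The unbiased algorithm of [2] uses $w_i/K$ in place of $\bar w_i$. We write (2) as $\mu_{t+1}=\mu_t+\gamma_t[h(\mu_t)+r_{t+1}]$, where $(r_t)$ are martingale increments.

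## 3 Non-convergence of the self-normalized algorithm

We use the usual conditions on the gains. The bound $\gamma_t<1$ keeps the iterates of (2) in $F$.

**Assumption (G)** (Gains)**.** The deterministic sequence $(\gamma_t)$ lies in $(0,1)$, with $\sum\gamma_t=+\infty$ and $\sum\gamma_t^2<+\infty$.

Let $\Sigma_t$ be the covariance matrix of $q_{\eta_t}$, and let $m_t\in\mathbb R^2$ consist of the first two coordinates of its mean. Let $\vartheta_t$ be the polar angle of $m_t$, with increments chosen in $(-\pi,\pi]$. For $R>0$, define the event

$$\mathcal W_R=\big\{\|m_t\|\ge R\text{ and }\mathrm{Sp}(\Sigma_t)\subset[\tfrac15,2]\text{ for all large }t\big\}\cap\{\vartheta_t\to+\infty\}.$$

**Theorem 1** (Cycling)**.** *Let $\alpha\in[0,1)$ and $R>0$. There exists $C=C(\alpha,R)$ with the following property. For every $K\ge2$ and every $d\ge d_0(\alpha,R,K)$, there is a strongly log-concave target on $\mathbb R^d$, with condition number at most $C\log K$, for which algorithm (2) satisfies these two assertions.*

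*(i) For every $\mu_0\in F$ and all gains satisfying (G), we have $\mathbb P(\mathcal W_R)>0$.*

*(ii) There exist a non-empty open set $\mathsf O\subset F$ and a constant $C'$, both depending on the target and on $K$, such that for every $\mu_0\in\mathsf O$ and all gains satisfying (G),*

$$\mathbb P(\mathcal W_R)\ge1-C'\sum_t\gamma_t^2.$$

*Both assertions remain true if the event also requires the iterates to stay eventually in a fixed compact subset of $F$.*

On $\mathcal W_R$, the mean keeps oscillating over a number of standard deviations of order at least $R$, although the gains tend to zero. Taking $R=1$ gives a lower bound on the batch size.

**Corollary 1** (Batch size)**.** *For every $\alpha\in[0,1)$, there is $c_\alpha>0$ such that the following holds. Suppose that, for some $K\ge2$ and some gains satisfying (G), algorithm (2) started from $\mathcal N(0,\mathrm{Id})$ converges almost surely for every strongly log-concave target of condition number at most $\kappa$, in every dimension. Then $K>e^{c_\alpha\kappa}$.*

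The corollary places no requirement on the quality of the limit. The next result shows that the failure does not come from the objective function. It is a direct application of the method of Cordero-Erausquin, Fradelizi and Maurey [6], whose (B)-theorem has recently been extended beyond the symmetric case [14].

**Proposition 1.** *Let $\alpha\in(0,1)$ and let $p$ be strongly log-concave. The sets $\{\ell_\alpha\ge c\}$, $c>0$, are compact. Every critical point of $\ell_\alpha$ satisfies the covariance condition (H3) of [2], namely*

$$\alpha\,\mathrm{Cov}_{\check\varphi^\alpha_\eta}(S)\prec\mathrm{Cov}_{q_\eta}(S).$$

Since (1) never decreases $\ell_\alpha$ [7], its iterates stay in a compact set. By [2, Theorem 1], the exact algorithm with a constant gain in $(0,1]$ thus converges geometrically from every initialization.

The covariance condition also makes the critical points isolated. For $\alpha\ge1/2$, Jensen's inequality gives the moment condition (C2) of [2] on every compact set. In that range, our targets satisfy the hypotheses of the almost sure convergence theorem for the unbiased algorithm [2, Theorem 2], for any compact set containing a minimizer. That theorem therefore becomes false when the weights are normalized, whatever set of limits is allowed.

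## 4 Construction of the target

Write $y=(x,z)\in\mathbb R^2\times\mathbb R^N$, so that $d=N+2$, and let $\phi$ denote the standard Gaussian density in any dimension. Let $\mathcal H$ be the space of polynomials in $y$ of degree at most two that are centered under $\phi$, equipped with the $L^2(\phi)$ norm. After an affine change of natural parameter, we take $\eta\in\mathcal H$ and $q_\eta\propto e^\eta\phi$.

We describe the mean field $h$ by its action on test polynomials $g\in\mathcal H$:

$$\mathcal D(\eta,g)=\mathbb E\Big[\sum_i\bar w_i\,g(y_i)\Big]-\mathbb E_{q_\eta}[g].$$

Decompose $\eta=\eta^x+\eta^\perp$, where $\eta^x$ is the orthogonal projection on the polynomials in $x$ alone. Given $\sigma>0$ and a compact set $\mathsf T$ of parameters of Gaussians on $\mathbb R^2$, define

$$\mathsf M_N=\{\eta:\ \eta^x\in\mathsf T,\ \|\eta^\perp\|^2\le2\sigma^2\}.$$

We always take $\sigma$ small enough for Lemma 1 in Appendix B to apply.

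### 4.1 A rotating flow

Let $J(x_1,x_2)=(-x_2,x_1)$ and $m=\mathbb E_{q_\eta}[x]$. Given a convex function $W$ on $\mathbb R^2$, we aim for the drift

$$\mathcal D_0(\eta,g)=\mathrm{Cov}_{q_\eta}\Big(g(y),\ \tfrac12\|x\|^2-W(x)-\eta(y)+3\langle x,Jm\rangle\Big).\tag{3}$$

Without its last term, this is the natural gradient flow of the exclusive Kullback-Leibler divergence to $e^{-W(x)-\|z\|^2/2}$ (see, e.g., [5]). The last term is a rotation. It would be harmless with a fixed covariance, but it creates an attracting loop when the covariance is learned.

**Proposition 2.** *For every $R>0$, there exist a smooth strongly convex $W$ with bounded Hessian, a set $\mathsf T$, and numbers $\sigma,\varepsilon>0$, all independent of $N$ and $K$, with the following property. If a positive continuous target satisfies, for some $c>0$,*

$$\big|c^{-1}\mathcal D(\eta,g)-\mathcal D_0(\eta,g)\big|\le\varepsilon\|g\|\qquad\text{for all }\eta\in\mathsf M_N,\ g\in\mathcal H,\tag{4}$$

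*then assertions (i) and (ii) of Theorem 1 hold, with the iterates eventually in $\mathsf M_N$.*

These objects are fixed from now on.

### 4.2 Producing the rotation with a convex potential

Let $a_K>0$ solve $K\phi(a_K)=a_K$. Then $a_K\to+\infty$ and $a_K^2\le2\log K$.

For $\xi\sim\mathcal N(0,1)$, choose a non-zero $\zeta_0\in\mathcal C_c^\infty(\mathbb R)$ with $\mathbb E[\zeta_0(\xi)]=\mathbb E[\xi\zeta_0(\xi)]=0$. Set $\zeta(s)=s\zeta_0(s)-\zeta_0'(s)$, and rescale $\zeta_0$ so that $\mathbb E[\zeta(\xi)^2]=1$. Our targets are $p\propto e^{-V}$, with

$$V(x,z)=\delta^{-2}f\big(\delta x,\ a_K^2+a_Ku_N(z)\big)+W(x)+\tfrac12\|z\|^2,\qquad u_N(z)=\frac1{\sqrt N}\sum_{j=1}^N\zeta(z_j).\tag{5}$$

For large $N$, the variable $u_N$ is almost independent of every quadratic statistic. It acts as a noise that the variational family cannot remove. Let $\widetilde{\mathcal D}$ be the drift obtained by replacing each $u_N(z_i)$ in the weights with an independent standard Gaussian variable.

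**Proposition 3.** *For every $K\ge2$, there exist $\delta,c>0$ and a smooth convex function $f(x,v)$ on $\mathbb R^2\times\mathbb R$, with $\nabla^2f$ and $\partial_vf$ bounded, such that $\widetilde{\mathcal D}$ satisfies (4) with $\varepsilon/2$ in place of $\varepsilon$, for every $N$. The same triple $(f,\delta,c)$ works for all sufficiently large $K$.*

The level sets of $f$ are slightly tilted, in a direction that turns as the level rises. A sample is selected when its level is below those of its competitors, and moving $m$ shifts the levels of the competitors. This changes the tilt that governs selection and produces the term $Jm$.

The competitive samples lie in a window of width about $1/a_K$ in the lower tail of $u_N$. Resolving that window costs a curvature of order $a_K^2$, which explains the factor $\log K$.

**Proposition 4.** *For fixed $K$, $f$ and $\delta$,*

$$\sup_{\eta\in\mathsf M_N,\ \|g\|\le1}\big|\mathcal D(\eta,g)-\widetilde{\mathcal D}(\eta,g)\big|\longrightarrow0\qquad\text{as }N\to+\infty.$$

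## 5 Conclusion

Strong log-concavity does not ensure convergence of the self-normalized algorithm with the full Gaussian family. Any constant batch size that ensures it in every dimension must be at least exponential in the condition number.

Our targets depend on $K$, their dimension is not quantified, and the constants are large. We do not prove that an exponential batch size suffices. Deciding this, and finding the smallest dimension in which cycling occurs, are natural next questions.

## A Table of notation

The parameters are listed in the order in which they are chosen.

| Symbol | Description |
|---|---|
| $\mathsf T$, $L$ | Neighborhood and radius of the loop |
| $\sigma$ | Size of the parameters involving $z$ |
| $\varepsilon$ | Tolerated error on the drift |
| $k$ | Frequency at which the level sets of $f$ turn |
| $\delta$ | Expansion parameter in (5) |
| $N$ | Dimension of $z$ |

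In the proofs, $C$ denotes constants that may change from line to line.

## B Proofs

**Preliminaries on Gaussian polynomials.** For $g(y)=\langle\beta,y\rangle+\frac12y^\top By+\text{const}$, we have

$$\mathrm{Var}_{\mathcal N(\bar m,\Sigma)}(g)=\|\Sigma^{1/2}(\beta+B\bar m)\|^2+\tfrac12\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\mathrm F}^2.\tag{6}$$

If $Q$ is a centered polynomial of degree at most two in a Gaussian vector and $\mathrm{Var}(Q)\le1$, then

$$\mathbb E\big[e^{|Q|/4}\big]\le C\tag{7}$$

for an absolute constant $C$. To see this, write $Q=\sum_j[\lambda_j(\xi_j^2-1)+\beta_j\xi_j]$ with $\sum_j(2\lambda_j^2+\beta_j^2)\le1$, and multiply the one-dimensional moment generating functions.

**Lemma 1.** *Given $\mathsf T$, there are $\sigma_0,C>0$, independent of $N$, such that the following hold for $\sigma\le\sigma_0$ and $\eta\in\mathsf M_N$.*

*(a) The Gaussian $q_\eta$ is well defined. Its mean and covariance are within $C\sigma$ of those of $q_{\eta^x}$, in Euclidean and operator norm respectively.*

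*(b) For all $g\in\mathcal H$, we have $C^{-1}\|g\|^2\le\mathrm{Var}_{q_\eta}(g)\le C\|g\|^2$.*

*(c) We have $\mathbb E_{q_{\eta^x}}[e^{\eta^\perp}]\ge1$ and $\mathbb E_{q_{\eta^x}}[e^{2\eta^\perp}]\le C$.*

*Proof.* The mean, covariance and precision of $q_{\eta^x}$ are bounded uniformly in $N$. By (6) for the standard Gaussian, adding $\eta^\perp$ changes the precision and the linear coefficient by $\mathcal O(\sigma)$. This gives (a), and (b) follows from (6). Under $q_{\eta^x}$, the polynomial $\eta^\perp$ is centered with variance $\mathcal O(\sigma^2)$. Jensen's inequality and (7) give (c). □

*Proof of Proposition 1.* Normalize $p$. By Hölder's inequality, $\ell_\alpha(\eta)\le q_\eta(A)^\alpha+p(A^c)^{1-\alpha}$ for every Borel set $A$. If the mean or the largest variance of $q_\eta$ tends to infinity, take for $A$ a large ball. If the smallest variance tends to zero, take the complement of a thin slab around the mean. In both cases $\ell_\alpha\to0$, which proves compactness.

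At a critical point, an affine change of variables reduces to $q_\eta=\phi$. The density $\check\varphi^\alpha_\eta=e^{-U}$ then has mean zero and identity covariance, and $\nabla^2U\succeq a\,\mathrm{Id}$ for some $a>\alpha$. Expectations below are under this density.

Let $\mathsf L=\Delta-\langle\nabla U,\nabla\rangle$. The space $\mathsf L\mathcal C_c^\infty$ is dense among centered square-integrable functions [6], so

$$\mathrm{Var}(g)=\sup_{u\in\mathcal C_c^\infty}\big\{2\mathbb E\langle\nabla g,\nabla u\rangle-\mathbb E(\mathsf Lu)^2\big\}.$$

Bochner's formula and the Poincaré inequality with constant $1/a$ give

$$\mathbb E(\mathsf Lu)^2\ge\mathbb E\|\nabla^2u\|_{\mathrm F}^2+a\,\mathbb E\|\nabla u\|^2\ge a\|\mathbb E\nabla u\|^2+2a\,\mathbb E\|\nabla u-\mathbb E\nabla u\|^2.$$

Maximizing separately over the mean and the centered part of $\nabla u$ yields

$$\mathrm{Var}(g)\le\frac1a\Big(\|\mathbb E\nabla g\|^2+\frac12\mathbb E\|\nabla g-\mathbb E\nabla g\|^2\Big).$$

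For quadratic $g$, the right-hand side equals $\mathrm{Var}_\phi(g)/a$ by (6). Since $\alpha/a<1$, the claim follows. □

### B.1 Proof of Proposition 2

**Step 1: an attracting loop.** Choose a smooth radial function $W_0$ on $\mathbb R^2$, strongly convex with bounded Hessian, whose radial derivative equals $\|x\|^6$ near the unit circle. It suffices to extend this derivative to a function with positive slope that is linear near $0$ and near $+\infty$.

For $\mathsf m\in\mathbb R^2$ and a positive definite matrix $P$, consider

$$P\dot{\mathsf m}=3J\mathsf m-\nabla W_0(\mathsf m),\qquad\dot P=-P+\nabla^2W_0(\mathsf m).\tag{8}$$

Write $\mathsf m=e^\varrho(\cos\theta,\sin\theta)$, and let $\begin{pmatrix}P_1&P_2\\P_2&P_3\end{pmatrix}$ be the matrix of $P$ in the polar frame. Near $\varrho=0$, system (8) reads

$$\begin{aligned}
P_1\dot\varrho+P_2\dot\theta&=-e^{5\varrho},&\dot P_1&=-P_1+6e^{5\varrho}+2P_2\dot\theta,\\
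P_2\dot\varrho+P_3\dot\theta&=3,&\dot P_2&=-P_2-(P_1-P_3)\dot\theta,\\
&&\dot P_3&=-P_3+e^{5\varrho}-2P_2\dot\theta.
\end{aligned}$$

Eliminating $\dot\theta$ leaves an autonomous system in $(\varrho,P_1,P_2,P_3)$. It has the equilibrium $(0,4,-1,3)$, at which $\dot\theta=1$. At this point the gradient of $\dot\theta$ is $-(5,0,1,4)/11$, and the Jacobian matrix of the system is

$$\frac1{11}\begin{pmatrix}-15&0&-3&-1\\340&-11&24&8\\5&-11&-10&15\\45&0&-24&-19\end{pmatrix}.$$

Its characteristic polynomial is $\frac1{11}(\lambda+1)(11\lambda^3+44\lambda^2+119\lambda+30)$. Since $44\cdot119>11\cdot30$, the Routh-Hurwitz criterion shows that all roots have negative real part.

Let $U_1$ be a positive definite quadratic Lyapunov function centered at this equilibrium. We multiply it by a large constant so that, on the compact set $\{U_1\le2\}$ of pairs $(\mathsf m,P)$, we have $\|\mathsf m\|\ge1/2$, $\mathrm{Sp}(P)\subset(2,5)$, and

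$$\dot\theta>0,\qquad\dot U_1<0\ \text{ whenever }U_1\ge1.\tag{9}$$

The spectral bound is possible because the eigenvalues of $P$ at equilibrium are $(7\pm\sqrt5)/2$.

**Step 2: the drift $\mathcal D_0$.** Set $W=L^2W_0(\cdot/L)$. Parameterize $\eta^x$ by $(\mathsf m,P)$, where $e^{\eta^x(x)}\phi(x)\propto\mathcal N(L\mathsf m,P^{-1})$, and let $\mathsf T=\{U_1\le2\}$.

By Gaussian integration by parts, the covariance of a function with a quadratic polynomial depends only on its expected gradient and Hessian. Hence $\mathcal D_0(\eta,g)=\mathrm{Cov}_{q_\eta}(g,X_0(\eta))$, where, up to an additive constant,

$$X_0(\eta)=-\eta+\tfrac12\|x\|^2+\big\langle x,\,3Jm-\mathbb E_{q_\eta}\nabla W\big\rangle-\tfrac12(x-m)^\top\mathbb E_{q_\eta}[\nabla^2W](x-m).$$

When $\eta^\perp=0$, identifying coefficients shows that $\dot\eta=X_0(\eta)$ is system (8) with $\nabla W_0$ and $\nabla^2W_0$ averaged over $\mathcal N(\mathsf m,L^{-2}P^{-1})$. These averages converge uniformly on $\{U_1\le2\}$ as $L\to+\infty$. Fix $L\ge4R$ so large that (9) still holds.

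For general $\eta$, the polynomial $X_0(\eta)+\eta$ involves only $x$. It depends on $\eta$ only through the $x$-marginal of $q_\eta$, and does so continuously. By Lemma 1(a), we can fix $\sigma$, independently of $N$, so that on $\mathsf M_N$:

- the inequalities (9) hold with a margin independent of $N$;
- $\|m-L\mathsf m\|\le L/4$;
- the covariance of $q_\eta$ has its spectrum in $[\frac15,2]$.

Moreover, $U_2=\|\eta^\perp\|^2/\sigma^2$ satisfies $\dot U_2=-2U_2$ along $X_0$.

**Step 3: perturbation.** Let $X$ be the vector field $h$ expressed in natural coordinates. It is characterized by $\mathrm{Cov}_{q_\eta}(g,X(\eta))=\mathcal D(\eta,g)$ for all $g$. Taking $g=c^{-1}X-X_0$ in (4) and using Lemma 1(b), we get $\|c^{-1}X-X_0\|\le C\varepsilon$ on $\mathsf M_N$.

The differentials of $U_1$, $U_2$ and $\theta$ are bounded on $\mathsf M_N$, uniformly in $N$. We can thus fix $\varepsilon$, independently of $N$ and $K$, so that on $\mathsf M_N$,

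$$\inf\mathrm d\theta(h)>0,\qquad\mathrm dU_i(h)<0\ \text{ whenever }U_i\ge1\quad(i=1,2).\tag{10}$$

**Step 4: trapping.** From now on $N$ is fixed, and we identify $\mathsf M_N$ with its image in $F$. Let $\mathsf O=\{U_1<1,\,U_2<1\}$. Take a smooth non-increasing function $j$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,+\infty)$. Set $\Psi=1-j(U_1)j(U_2)$ on $\mathsf M_N$ and $\Psi=1$ elsewhere.

As a function of $\mu$, $\Psi$ is smooth with bounded Hessian, and $\mathrm d\Psi(h)\le0$ by (10). Since $\|\sum_i\bar w_iS(y_i)\|^2\le\sum_i\|S(y_i)\|^2$, the conditional second moment of $h(\mu_t)+r_{t+1}$ is bounded for $\mu_t\in\mathsf M_N$. Taylor's formula gives, for such $\mu_t$,

$$\mathbb E[\Psi(\mu_{t+1})\mid\mu_t]\le\Psi(\mu_t)+C'\gamma_t^2.$$

Stopping at the first exit from $\mathsf M_N$, we obtain

$$\mathbb P\big(\mu_t\in\mathsf M_N\text{ for all }t\ge t_0\ \big|\ \mu_{t_0}\big)\ge1-C'\sum_{t\ge t_0}\gamma_t^2\qquad\text{if }\mu_{t_0}\in\mathsf O.\tag{11}$$

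The same moment bound shows that, almost surely on this event, the series $\sum\gamma_t\,\mathrm d\theta_{\mu_t}(r_{t+1})$ and $\sum\|\mu_{t+1}-\mu_t\|^2$ converge. Hence

$$\theta_t=\sum_{t_0\le i<t}\gamma_i\,\mathrm d\theta_{\mu_i}(h(\mu_i))+\mathcal O(1)\longrightarrow+\infty.$$

The directions of $m$ and $\mathsf m$ differ by at most $\pi/6$, and the increments of the iterates tend to zero. Therefore $\vartheta_t\to+\infty$, and $\mathcal W_R$ occurs. Taking $t_0=0$ proves (ii).

**Step 5: reaching the trap.** Fix $\mu_0\in F$ and $\mu^\circ\in\mathsf O$, and let $\pi_t=\prod_{i<t}(1-\gamma_i)$, which tends to zero. Choose $t_0>d$ so large that the right-hand side of (11) is positive and

$$\bar\mu=\frac{\mu^\circ-\pi_{t_0}\mu_0}{1-\pi_{t_0}}\in F.$$

Unrolling (2) gives $\mu_{t_0}=\pi_{t_0}\mu_0+(1-\pi_{t_0})\sum_{t<t_0}\lambda_t\widehat S_t$. Here $\widehat S_t$ is the weighted statistic at step $t$, and the $\lambda_t>0$ are deterministic and sum to one.

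The finite probability space $(\lambda_t)_{t<t_0}$ carries $d$ centered orthonormal functions. An affine image of them provides points $\bar y_t\in\mathbb R^d$ with $\sum_t\lambda_tS(\bar y_t)=\bar\mu$. With positive probability, at each step $t<t_0$ all samples fall in a prescribed small ball around $\bar y_t$. Then $\mu_{t_0}\in\mathsf O$, whatever the weights. Together with Step 4, this proves (i). □

### B.2 Proof of Proposition 3

If $v\sim\mathcal N(a_K^2,a_K^2)$, the definition of $a_K$ gives

$$\Lambda_K(s):=K\,\mathbb P(v\le s)=\int_{-\infty}^se^{u-u^2/(2a_K^2)}\,\mathrm du.$$

Let $\Gamma_K(\lambda)=(1-\lambda/K)^{K-1}$ on $[0,K]$. We also allow $K=\infty$, with $\Lambda_\infty(s)=e^s$ and $\Gamma_\infty(\lambda)=e^{-\lambda}$.

In Steps 1 to 3, we fix $K\in\{2,3,\dots,\infty\}$ and drop the subscript. The function $\psi=-\Gamma'(\Lambda)\,\Lambda'^2$ is smooth, positive and integrable.

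**Step 1: the function $f$.** Take a smooth $\beta$ supported in $[-1,1]$ with $\int\beta^2/\psi=2$. For large $k$, set

$$\omega(s)=(\cos ks,-\sin ks),\qquad b=\frac{(\beta\omega)'}{k^3\psi}.$$

Since $\omega'=-kJ\omega$, we have $b=-k^{-2}(\beta/\psi)J\omega+\mathcal O(k^{-3})$ and $b'=-kJb+\mathcal O(k^{-2})$. Averaging the oscillations gives $\int\psi\,bb^\top=k^{-4}\mathrm{Id}+\mathcal O(k^{-5})$. Therefore

$$\int\psi\,b=0,\qquad-\int\psi\,b'b^\top=k^{-3}J+\mathcal O(k^{-4}).\tag{12}$$

Fix two smooth cutoffs with values in $[0,1]$. The first, $\chi$, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The second, $\chi_0$, has compact support in $\mathbb R^2$ and equals $1$ on $\{\|x\|\le2\}$. Define

$$H(s,x)=\chi_0(x)\big(\langle b(s),x\rangle-k^{-4}\chi(s)^2\|x\|^2\big).$$

For large $k$, we have $|\partial_sH|\le1/2$. The equation $T+H(T,x)=v$ then defines a smooth function $T(x,v)$, which is increasing in $v$ and equals $v$ outside a compact set. Along any straight line in $(x,v)$,

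$$(1+\partial_sH)\,\ddot T=-\partial_s^2H\,\dot T^2-2\dot T\langle\nabla_x\partial_sH,\dot x\rangle-\dot x^\top\nabla_x^2H\,\dot x.$$

For $\|x\|\le2$, we have $-\nabla_x^2H=2k^{-4}\chi^2\,\mathrm{Id}$ and $\|\nabla_x\partial_sH\|\le C\chi$. Completing the square there, and using the boundedness of the derivatives elsewhere, we find $C_k$ such that

$$\ddot T\ge-C_k\big(\dot T^2+\mathbf 1_{\|x\|>2}\|\dot x\|^2\big)\mathbf 1_{|T|\le2}.$$

Choose a smooth convex $\Theta:\mathbb R\to\mathbb R$ whose derivative is positive, constant near each of $\pm\infty$, and proportional to $e^{C_ks}$ on $[-2,2]$. Multiply it by a positive constant so that

$$\int\frac\psi{\Theta'}=\frac1{3k^3}.\tag{13}$$

The second derivative of $\Theta(T)$ along the line satisfies

$$\Theta''\dot T^2+\Theta'\ddot T\ge-C_k(\sup\Theta')\,\mathbf 1_{\|x\|>2}\|\dot x\|^2.$$

Let $W_1$ be a smooth convex radial function with bounded Hessian, which vanishes on the unit ball and has $\nabla^2W_1\succeq C_k(\sup\Theta')\,\mathrm{Id}$ for $\|x\|\ge2$. Then

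$$f(x,v)=\Theta(T(x,v))+W_1(x)$$

is convex, and both $\nabla^2f$ and $\partial_vf$ are bounded.

**Step 2: an integral formula.** Let $\eta\in\mathsf M_N$, $\|g\|\le1$ and $\delta\le1$. Take $y\sim q_\eta$ and an independent standard Gumbel variable $G$, and put

$$\bar g=g(y)-\mathbb E_{q_\eta}g,\qquad \mathsf e=W(x)-\tfrac12\|x\|^2+\eta(y)-\mathbb E_{q_\eta}\eta+\delta^{-2}W_1(\delta x)-\frac G{1-\alpha}.$$

We have $0\le\delta^{-2}W_1(\delta x)\le C\|x\|^2\mathbf 1_{\|x\|>1/\delta}$. By (7) and Lemma 1, there are $c_1,C>0$, depending on $k$ but not on $N,\eta,g,\delta$, such that

$$\mathbb E\exp\big(c_1(\|x\|+|\mathsf e|+|\bar g|)\big)\le C.\tag{14}$$

For independent standard Gumbel variables $G_i$, the index maximizing $\log w_i+G_i$ has law $(\bar w_i)$. Hence $\widetilde{\mathcal D}(\eta,g)$ is the expected value of $\bar g$ at the sample with the smallest score

$$\Theta(T(\delta x,v))+\delta^2\mathsf e,$$

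where $v\sim\mathcal N(a_K^2,a_K^2)$ is independent of $(y,G)$.

From now on, $s$ stands for $\Theta^{-1}(\tau)$. Let $\rho(\tau,x)=s+H(s,x)$. Conditionally on $(y,G)$, the score is at most $\tau$ with probability $n(\tau)/K$, where

$$n(\tau)=\Lambda\big(\rho(\tau-\delta^2\mathsf e,\delta x)\big).$$

Conditioning on the score of the winning sample gives

$$\widetilde{\mathcal D}(\eta,g)=\int_{\mathbb R}\Gamma\big(\mathbb E\,n(\tau)\big)\ \mathbb E\big[\bar g\,\partial_\tau n(\tau)\big]\,\mathrm d\tau.\tag{15}$$

For $K=\infty$, we take (15) as the definition of $\widetilde{\mathcal D}$.

**Step 3: expansion in $\delta$.** Freeze a triple $(x,\mathsf e,\bar g)$ satisfying (14), and regard the right-hand side of (15) as a function $I(\delta)$. We first show that $I$ is of class $\mathcal C^3$ on some interval $[0,\delta_0]$, with $\delta_0$ and a bound on $I'''$ that are uniform over such triples.

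All derivatives of $\rho$ of positive order are bounded, and

$$|\rho(\tau-\delta^2\mathsf e,\delta x)-s|\le C(1+\delta^2|\mathsf e|).\tag{16}$$

If $K<\infty$, the derivatives of $\Lambda$ of positive order are $\mathcal O(e^{-|s|})$. By (14) and (16), the second factor in (15) and its first three $\delta$-derivatives are $\mathcal O(e^{-|s|})$. The first factor and its first three $\delta$-derivatives are bounded.

If $K=\infty$, then $\mathbb E\,n$, the second factor, and their first three $\delta$-derivatives are $\mathcal O(e^s)$. Jensen's inequality gives $\mathbb E\,n\ge e^s/C$. The integrand and its first three $\delta$-derivatives are thus $\mathcal O\big((e^s+e^{4s})\exp(-e^s/C)\big)$.

Both bounds are integrable in $\tau$, because $\Theta$ is bi-Lipschitz. This proves the claim and justifies differentiation under the integral.

We now change variables to $s$ and compute the Taylor coefficients. We have $n=\Lambda(s)+\delta n_1+\delta^2n_2+\mathcal O(\delta^3)$, with

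$$n_1=\Lambda'\langle b,x\rangle,\qquad n_2=\tfrac12\Lambda''\langle b,x\rangle^2-k^{-4}\Lambda'\chi^2\|x\|^2-\frac{\Lambda'}{\Theta'}\,\mathsf e.$$

Since $\mathbb E\bar g=0$, we have $I(0)=0$. By integration by parts and (12), the coefficient of $\delta$ is

$$\int\Gamma(\Lambda)\,\partial_s\mathbb E[\bar gn_1]=\int\psi\,\langle b,\mathbb E[\bar gx]\rangle=0.$$

The coefficient of $\delta^2$ is the sum of the two terms

$$\begin{aligned}
\int\Gamma(\Lambda)\,\partial_s\mathbb E[\bar gn_2]&=\int\frac\psi{\Lambda'}\,\mathbb E[\bar gn_2]=-\frac{\mathbb E[\bar g\,\mathsf e]}{3k^3}+\mathcal O(k^{-4}),\\
\int\Gamma'(\Lambda)\,\mathbb E[n_1]\,\partial_s\mathbb E[\bar gn_1]&=-\int\psi\,\langle b,m\rangle\langle b',\mathbb E[\bar gx]\rangle+\mathcal O(k^{-4})=\frac{\mathbb E[\bar g\langle x,Jm\rangle]}{k^3}+\mathcal O(k^{-4}).
\end{aligned}$$

We used (12), (13), and the fact that $\Gamma(\Lambda)\Lambda'$ vanishes at $\pm\infty$. The $\mathcal O(k^{-4})$ terms involve neither $\Theta$ nor $\mathsf e$, so their constants do not depend on $k,N,\eta,g$.

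The Gumbel variable does not contribute to $\mathbb E[\bar g\,\mathsf e]$, and the contribution of $W_1$ tends to zero uniformly as $\delta\to0$. With $c=\delta^2/(3k^3)$, comparison with (3) yields

$$\limsup_{\delta\to0}\ \sup_{N,\eta,g}\big|c^{-1}\widetilde{\mathcal D}(\eta,g)-\mathcal D_0(\eta,g)\big|\le\frac Ck.$$

We choose $k$, and then $\delta\le\delta_0$, so that the supremum is at most $\varepsilon/4$. This proves the first assertion.

**Step 4: large batches.** Keep the triple $(f,\delta,c)$ constructed for $K=\infty$, and use it with finite $K$. Formula (15) holds with $\Lambda_K$ and $\Gamma_K$. It suffices to show that it converges to its value at $K=\infty$, uniformly under (14).

Both $|\Lambda_K(u)-e^u|$ and $|\Lambda_K'(u)-e^u|$ are at most $Ce^u(1+u^2)/a_K^2$, and $\Gamma_K\to\Gamma_\infty$ locally uniformly. By (14) and (16), the integrand converges uniformly on bounded intervals of $\tau$.

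It remains to control the tails. The second factor in (15) is at most $Ce^s$ in absolute value, and the integral of its absolute value is at most $K\,\mathbb E|\bar g|$. Choose $C_1$ such that the right-hand side of (16) is at most $C_1$ with probability at least $1/2$. Since $\Gamma_K(\lambda)\le e^{-\lambda/2}$,

$$\Gamma_K(\mathbb E\,n(\tau))\le\exp\big(-\tfrac14\Lambda_K(s-C_1)\big).$$

For $u\le a_K^2$, we have $\Lambda_K(u)\ge2(e^{u/2}-1)$, because $\Lambda_K'(u)\ge e^{u/2}$ on $[0,a_K^2]$. On $\{s\le a_K^2+C_1\}$, the integrand is therefore dominated by $C\exp(s-e^{s/2}/C)$, which is integrable and independent of $K$.

For $u\ge a_K^2$, we have $\Lambda_K(u)\ge K/2$. The region $\{s>a_K^2+C_1\}$ thus contributes $\mathcal O(Ke^{-K/8})$.

The convergence is uniform, so the additional error is at most $c\varepsilon/4$ for all large $K$. □

### B.3 Proof of Proposition 4

**Lemma 2.** *Let $z\sim\mathcal N(0,\mathrm{Id}_N)$, and let $Q$ be a real polynomial in $z$ of degree at most two. For every $\lambda\in\mathbb R$, there is $C_\lambda$, independent of $N$ and $Q$, such that*

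$$\Big|\mathbb E\,e^{\mathrm i(\lambda u_N+Q)}-e^{-\lambda^2/2}\,\mathbb E\,e^{\mathrm iQ}\Big|\le C_\lambda\frac{1+\sqrt{\mathrm{Var}(Q)}}{\sqrt N}.$$

*Proof.* Gaussian integration by parts gives $\mathbb E[\zeta(\xi)\varphi(\xi)]=\mathbb E[\zeta_0(\xi)\varphi'(\xi)]$ for smooth $\varphi$. Hence $\Phi(\lambda)=\mathbb E\,e^{\mathrm i(\lambda u_N+Q)}$ satisfies

$$\Phi'(\lambda)=-\mathbb E\big[(\lambda A_N+B_N)\,e^{\mathrm i(\lambda u_N+Q)}\big],$$

where

$$A_N=\frac1N\sum_j\zeta_0(z_j)\zeta'(z_j),\qquad B_N=\frac1{\sqrt N}\sum_j\zeta_0(z_j)\,\partial_jQ.$$

Since $\mathbb E[\zeta_0\zeta']=\mathbb E[\zeta^2]=1$, we have $\|A_N-1\|_{L^2}\le C/\sqrt N$.

Write $\partial_jQ=\beta_j+\sum_lM_{jl}z_l$. Then

$$\sqrt NB_N=\sum_j\beta_j\zeta_0(z_j)+\sum_jM_{jj}z_j\zeta_0(z_j)+\sum_{j\ne l}M_{jl}\zeta_0(z_j)z_l.$$

The terms within each sum are pairwise orthogonal, because $\mathbb E[\zeta_0(\xi)]=\mathbb E[\xi\zeta_0(\xi)]=0$. By (6), $\|B_N\|_{L^2}\le C\sqrt{\mathrm{Var}(Q)/N}$.

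Thus $|\Phi'(\lambda)+\lambda\Phi(\lambda)|\le C(|\lambda|+\sqrt{\mathrm{Var}(Q)})/\sqrt N$. Integrating this inequality proves the lemma. □

*Proof of Proposition 4.* Take any sequences $\eta_N\in\mathsf M_N$ and $g_N$ with $\|g_N\|\le1$. It suffices to show that every subsequence has a further subsequence along which $\mathcal D-\widetilde{\mathcal D}\to0$.

We first work under $q_{\eta_N^x}$, for which $z$ is standard Gaussian and independent of $x$. The vectors $Z_N=(x,\eta_N^\perp(y),g_N(y))\in\mathbb R^4$ are bounded in $L^2$. We may thus assume that $\eta_N^x$ converges and that $Z_N$ converges in law.

Conditionally on $x$, any fixed linear combination of the coordinates of $Z_N$ is a polynomial of degree at most two in $z$, with variance at most $C(1+\|x\|^2)$. Let $u$ be an independent standard Gaussian variable. By Lemma 2, the pairs $(Z_N,u_N)$ and $(Z_N,u)$ have the same limit in law.

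The density of $q_{\eta_N}$ with respect to $q_{\eta_N^x}$ is proportional to $e^{\eta_N^\perp}$. This is a continuous function of $Z_N$, and by Lemma 1(c) it is uniformly integrable with mean at least one. The two pairs therefore also have the same limit under $q_{\eta_N}$.

Finally, up to a common constant,

$$-\frac{\log w_i}{1-\alpha}=\delta^{-2}f\big(\delta x_i,a_K^2+a_Ku_N(z_i)\big)+W(x_i)-\tfrac12\|x_i\|^2+\eta_N^x(x_i)+\eta_N^\perp(y_i).$$

Hence $\sum_i\bar w_ig_N(y_i)$ is a fixed continuous function of $\eta_N^x$ and of $K$ independent copies of $(Z_N,u_N)$. The same function of copies of $(Z_N,u)$ gives the corresponding term of $\widetilde{\mathcal D}$.

Both variables are bounded in absolute value by $\sum_i|g_N(y_i)|$. This sum is bounded in $L^2$: its terms have bounded variances by Lemma 1(b), and bounded means by Lemma 1(c) and the Cauchy-Schwarz inequality. The two expectations thus have the same limit. □

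### B.4 Proof of Theorem 1

Fix $\alpha$ and $R$, and take $W,\mathsf T,\sigma,\varepsilon$ from Proposition 2. For each $K\ge2$, take $(f,\delta,c)$ from Proposition 3. Only finitely many triples are needed as $K$ varies.

Define the target by (5). By Proposition 4, condition (4) holds for all large $N$. Proposition 2 then gives (i) and (ii), with the iterates eventually in the compact set $\mathsf M_N$.

It remains to bound the condition number. Let $D$ be the Jacobian matrix of $(x,z)\mapsto(\delta x,a_K^2+a_Ku_N(z))$. Then

$$\nabla^2V=\delta^{-2}D^\top(\nabla^2f)D+\begin{pmatrix}\nabla^2W&0\\0&\mathrm{Id}+\delta^{-2}a_K\,\partial_vf\;\nabla^2u_N\end{pmatrix}.$$

Since $\|\nabla^2u_N\|_{\mathrm{op}}\le\|\zeta''\|_\infty/\sqrt N$ and $\partial_vf$ is bounded, the lower-right block lies between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$ for large $N$.

The first term is positive semidefinite, because $f$ is convex. Since $\|\nabla u_N\|\le\|\zeta'\|_\infty$, its norm is at most $C(1+a_K^2)$, with $C$ depending only on $(f,\delta)$. There are finitely many such pairs, and $a_K^2\le2\log K$. As $W$ is strongly convex with bounded Hessian, we conclude that

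$$C^{-1}\mathrm{Id}\preceq\nabla^2V\preceq C(\log K)\,\mathrm{Id},$$

with $C$ depending only on $\alpha$ and $R$. □
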